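# Binomial Mixture Model With Shape Constraints: The Minimal Number of Trials for Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binomial mixture model, $n$ success probabilities are drawn from an unknown density, and each is seen only through Bernoulli trials. Ye and Bickel (2021) asked how many trials $m$ per unit are needed before every procedure works as if the probabilities were observed. We answer this question for bounded monotone and U-shaped densities by finding the order of the Le Cam distance between the two experiments for all $n$ and $m$. When the numbers of trials are fixed in advance, the distance vanishes if and only if $m/n^2\to\infty$. When they are assigned sequentially, with average $m$, it can be made to vanish if and only if $m/n^{4/3}\to\infty$, and two rounds of trials suffice. For Lipschitz convex or log-concave densities bounded away from zero, the thresholds are $n^{2/3}$ and $n^{8/15}$. The saving comes from the shape constraint. Densities of bounded variation have the same estimation rate as monotone ones, but over that class no sequential design improves on $n^2$.

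## 1 Introduction

Binomial mixtures describe a population of units, such as examinees or genes, each with its own probability of success. Their study goes back at least to Teicher (1963) and Lord (1969). The model is
$$s_i\overset{iid}{\sim}f,\qquad X_i\mid s_i\sim\mathrm{Binomial}(m,s_i),\qquad i=1,\dots,n. \tag{1.1}$$
A fixed $m$ identifies only $m$ moments of $f$. Tian et al. (2017) and Vinayak et al. (2019) obtained Wasserstein rates as $m$ grows.

Ye and Bickel (2021) met (1.1) in GeneFishing (Liu et al., 2019). There a trial is one run of a randomized clustering, the analyst chooses $m$, and $f$ has a U shape. For bounded monotone $f$, they showed that the Grenander estimator computed from the $X_i/m$ keeps its rate $n^{-1/3}$ when $m\gtrsim n^{2/3}$, and that this estimator needs that many trials. Lee et al. (2025) and Lee and Kennedy (2026) studied rates for Hölder densities, and Fathallah (2026) studied a Poisson analogue.

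Each of these results concerns one estimation problem. The question with which Ye and Bickel began concerns all procedures at once. We state it as follows.

- **Q1.** How large must $m$ be for every procedure based on $s_1,\dots,s_n$ to have a counterpart, based on the trials, with asymptotically the same risk?

This asks when two experiments are asymptotically equivalent in the sense of Le Cam (1986). Equivalence theory for densities has mainly compared a sample with Poisson, multinomial or Gaussian observations under smoothness conditions (Nussbaum, 1996; Carter, 2002; Brown et al., 2004; Ray and Schmidt-Hieber, 2018). Liese et al. (2019) gave a Gaussian approximation of the mixture Rasch model. Here the comparison is with the latent sample, and $f$ may have any number of jumps.

Since the analyst runs the trials, the units need not all receive the same number. This leads to a second question.

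- **Q2.** How much can be saved by assigning trials in the light of earlier outcomes?

Sequential allocation is known to help in estimating a single functional, such as the fraction of units above a threshold (Broadie et al., 2011; Giles and Haji-Ali, 2019; Lee and Valiant, 2021). The preprint arXiv:2612.50815 treats the numbers of trials as design variables for estimating the mixing law. In Q2 no target is specified, so the design must preserve the information for every problem that might later be posed. To our knowledge, neither question has been answered under a shape constraint.

### 1.1 Main contributions

#### 1.1.1 The minimal binomial size

The table gives the critical order of the average number of trials per unit. The classes are defined in Section 3.1. There are no hidden logarithmic factors.

| Condition on $f$ | Optimal $L_1$ rate | All procedures, sequential design | All procedures, static design |
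|---|---|---|---|
| Monotone or U-shaped | $n^{2/3}$ | $n^{4/3}$ | $n^{2}$ |
| Bounded variation | $n^{2/3}$ | $n^{2}$ | $n^{2}$ |
| Convex or log-concave | $n^{2/5}$ | $n^{8/15}$ | $n^{2/3}$ |
| $f'$ of bounded variation | $n^{2/5}$ | $n^{2/3}$ | $n^{2/3}$ |

- **[Theorem 3]** gives the order of the Le Cam distance for static designs.
- **[Theorem 5]**, the main result, gives its order for the best sequential design under a shape constraint.
- **[Theorem 7]** shows that the gain disappears without the constraint. It also disappears if the flat part of the U may be arbitrarily narrow.

The first column, which is more routine, is Proposition 4. Under each shape constraint, the sequential threshold is the geometric mean of the other two.

#### 1.1.2 Optimal allocation of the trials

The following heuristic explains the exponent $4/3$. Take a decreasing staircase with $J$ steps of height about $1/J$, and reshape each step inside a window of width $\eta$. The latent sample detects the change once $\eta$ exceeds $J/n$. To detect it from trials, the units in the windows need about $\eta^{-2}$ trials each.

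For a static design the worst case is $J=1$, which gives $n^2$. A sequential design can first search for the steps. However, even the latent sample locates a step only to within $J^2/n$. At $J=n^{1/3}$ this is the distance between steps, so all units need about $(n/J)^2=n^{4/3}$ trials.

Our designs match this bound by finding the larger steps at all scales simultaneously. They use several familiar devices. Imputation by posterior draws is the method of plausible values (Mislevy, 1991). A coarse search followed by refinement near jumps appears in active regression (Castro et al., 2005). The exchange of two half-samples follows Nussbaum (1996). Averaging over hidden locations is standard in lower bounds for adaptive sensing (Arias-Castro et al., 2013).

### 1.2 Outline

Section 2 sets the notation. Section 3 defines the conditions on $f$ and treats static designs. Section 4 gives the sequential designs and their optimality. The longer proofs are in the Appendix.

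## 2 Notation

Given $s_1,\dots,s_n$, all trials are independent, and those of unit $i$ are Bernoulli$(s_i)$. At each step, a *design* uses past outcomes and external randomization either to select a unit for one more trial or to stop. Its *record* $R$ consists of the randomization and the outcomes, and has law $P_f$. Unit $i$ ends with $M_i$ trials and $X_i$ successes. We write $\beta_i$ for the Beta$(X_i+1,M_i-X_i+1)$ density, and $S_i=X_i-M_is_i$.

Let $m$ be a positive integer. A design has *budget* $m$ on a class $\mathcal F$ if $\mathbb E_f\sum_iM_i\le nm$ for all $f\in\mathcal F$. It is *static* if the $M_i$ are constants. Its deficiency is
$$\delta=\inf_T\sup_{f\in\mathcal F}\mathrm{TV}(TP_f,f^{\otimes n}),$$
where $T$ ranges over Markov kernels from records to $[0,1]^n$. The record can be simulated from the latent sample, so $\delta$ is the Le Cam distance between the two experiments. In particular, any risk function attainable from the latent sample, for any loss with values in $[0,1]$, can be matched from the record to within any number larger than $\delta$.

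Let $\delta_{\rm stat}$ be the infimum of $\delta$ over static designs with budget $m$, and $\delta_{\rm seq}$ the infimum over all designs with budget $m$. For a class of order $k\in\{1,2\}$, put
$$h=m^{-1/2},\qquad \Psi_J(\eta)=\min\Big\{n\eta^k,\ \big(n\eta^{2k-1}/J\big)^{1/2}\Big\}.$$
We write $D^kf$ for the distributional derivative on $(0,1)$ and $|D^kf|$ for its variation measure. Functions of bounded variation are taken right-continuous, and continuous at $1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the class unless stated otherwise.

## 3 Static Designs under Various Conditions

### 3.1 Conditions on $f$

Fix $0<a<1<b$, $0<w<1$ and $L>0$. All densities satisfy $f\le b$. The classes of order $k=1$ are:

- $\mathcal M$: $f$ is nonincreasing.
- $\mathcal U_w$: for some unknown $c_l,c_r\in[0,1]$ with $c_r-c_l\ge w$, $f$ is nonincreasing on $[0,c_r)$ and nondecreasing on $(c_l,1]$.
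- $\mathcal U_0=\bigcup_{w>0}\mathcal U_w$.
- $\mathcal V_1$: $|Df|$ has mass at most $L$.

In the classes of order $k=2$, we also require that $f\ge a$ and that $f$ is $L$-Lipschitz:

- $\mathcal C$: $f$ is convex.
- $\mathcal L$: $f$ is log-concave.
- $\mathcal V_2$: $|D^2f|$ has mass at most $L$.

We call $\mathcal M,\mathcal U_w,\mathcal C,\mathcal L$ the *shape classes*. On $\mathcal L$ we have $D^2f\le(L^2/a)\,ds$. Hence on $\mathcal C$ and $\mathcal L$, with the appropriate sign,
$$|D^2f|\le\pm D^2f+C\,ds. \tag{3.1}$$
In every class of order $k$, the mass of $|D^kf|$ is therefore at most $C$.

### 3.2 The Le Cam distance

We start with two facts used throughout.

**Lemma 1 (Likelihood of a record).** *For any design with budget $m$, the $s_i$ are independent given $R$, with densities proportional to $f\beta_i$. The likelihood of $R$ is proportional to $\prod_i\int f\beta_i$. These statements also hold when the units have different densities. Moreover, $\sum_i\mathbb E_fS_i^2\le nm/4$.*

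**Proof.** Given the randomization and the $s_i$, a possible record has probability $\prod_is_i^{X_i}(1-s_i)^{M_i-X_i}$. Which records are possible does not depend on the $s_i$. Bayes' formula gives the first claims. Given the $s_i$, the variable $S_i$ is the final value of a martingale with predictable quadratic variation $M_is_i(1-s_i)\le M_i/4$. This gives the last claim. ∎

**Lemma 2 (Posterior draws).** *Let $g$ be a positive Lipschitz function on $[0,1]$. Let $X\sim\mathrm{Binomial}(N,t)$, and draw $s^{(N)}$ from the density proportional to $g(s)s^X(1-s)^{N-X}$. Then*
$$\mathbb P(|s^{(N)}-t|\ge y)\le Ce^{-cNy^2},\qquad |\mathbb Es^{(N)}-t|\le C/N. \tag{3.2}$$
*If $r$, respectively $r'$, has bounded variation, then*
$$|\mathbb Er(s^{(N)})-r(t)|\le C\int e^{-cN(u-t)^2}|Dr|(du), \tag{3.3}$$
$$|\mathbb Er(s^{(N)})-r(t)|\le\frac{C|r'(t)|}{N}+\frac C{\sqrt N}\int e^{-cN(u-t)^2}|D^2r|(du). \tag{3.4}$$
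*The constants depend only on bounds for $g$, $1/g$ and $|g'|$.*

**Proof.** A Beta$(x+1,N-x+1)$ variable $B$ is an order statistic of $N+1$ uniforms. Hoeffding's inequality therefore gives $\mathbb P(|B-x/N|\ge y)\le2e^{-2Ny^2}$. The same bound holds for $|X/N-t|$, and the posterior density is at most $C$ times the beta density. This proves the tail bound.

The posterior mean differs from $(x+1)/(N+2)$ by $\mathrm{Cov}(B,g(B))/\mathbb Eg(B)=O(1/N)$. This proves the bound on the mean.

Let $A$ be the closed interval between $t$ and $s^{(N)}$. The increment of $r$ is at most $|Dr|(A)$, and its first-order Taylor remainder is at most $|s^{(N)}-t|\,|D^2r|(A)$. Fubini's theorem and (3.2) give (3.3) and (3.4). ∎

**Theorem 3 (Le Cam distance for static designs).** *For each class of order $k$ in Section 3.1 and all $n,m\ge1$,*
$$\delta_{\rm stat}\asymp\min\{1,\Psi_1(h)\}.$$
*The common binomial size in (1.1) attains this order.*

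**Proof.** Run $m$ trials on each unit and draw $V_i$ from the resulting beta density. The transition density from $s_i$ to $V_i$ is symmetric; it is the Bernstein–Durrmeyer kernel (Derriennic, 1981). Thus $V_i$ has density $q(t)=\mathbb Ef(s^{(m)})$, in the notation of Lemma 2 with $g=1$. By (3.3) and (3.4),
$$q\le b,\qquad\|q-f\|_1\le Ch^k. \tag{3.5}$$
Hence $\mathrm{TV}(q^{\otimes n},f^{\otimes n})\le Cnh^k$, which proves the upper bound for $k=1$.

For $k=2$, (3.4) also gives $\|q-f\|_\infty\le Ch$. By Pinsker's inequality,
$$\mathrm{TV}(q^{\otimes n},f^{\otimes n})^2\le n\|q-f\|_2^2/a\le Cnh^3.$$
The lower bound is proved in Appendix C. ∎

### 3.3 Estimation in $L_1$

For comparison, far fewer trials preserve the usual estimation rate, and sequential allocation does not reduce their order.

**Proposition 4 (Binomial size for the $L_1$ rate).** *For each class of order $k$, the minimax $L_1$ risk over all estimators and all designs with budget $m$ lies between*
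$$c\,(n\sqrt m)^{-k/(2k+2)}\quad\text{and}\quad C\,(n^{-k/(2k+1)}+m^{-k/2}).$$
*In particular, it is $O(n^{-k/(2k+1)})$ if and only if $m\gtrsim n^{2/(2k+1)}$.*

The proof is in Appendix E.

## 4 Sequential Designs with Shape Constraints

### 4.1 Model

We now assume that $f$ belongs to a shape class. For order one, the property we use is that $f$ is monotone on every interval shorter than $w$. For order two, it is (3.1). In both cases, a large amount of $|D^kf|$ in a short interval cannot cancel, so it is visible in a coarse histogram. The designs use this to decide where further trials are needed.

### 4.2 Method

Both designs split the units into two halves and start with $m$ trials on every unit. They then draw the *pilot values* $V_i$ as in the proof of Theorem 3. Their budgets are at most $Cm$, so in practice one runs them with $m$ divided by a constant. The constants $c_0$ and $C_1$ are chosen in Appendices A and B.

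**Algorithm 1 (Monotone or U-shaped densities; two rounds).** Let $K=\lfloor n^{1/3}\rfloor$.

1. The *levels* are the integers $j\ge1$ with $v_j:=4^j/K\le c_0$. For each half and each level, form the density histogram of the pilot values with bin width
$$\ell_j=1/\lfloor\min(8^jK,\ K^2\sqrt{v_j})\rfloor.$$
2. At level $j$, *mark* the points $0$ and $1$. Also mark every bin edge across which the square root of the histogram changes by at least $5v_j$.
3. Using the marks of the half that does not contain unit $i$, give this unit
$$N_i=\Big\lceil m+m\sum_j16^j\sum_{t\text{ marked at level }j}\big(1+|V_i-t|/\ell_j\big)^{-2}\Big\rceil$$
further trials.
4. Return independent draws $s_i'\sim\beta_i$.

For order two we also estimate the prior used in the final draw.

**Algorithm 2 (Convex or log-concave densities; three rounds).** Let $K=\lfloor n^{1/5}\rfloor$. Partition $[0,1]$ into equal cells $I_1,\dots,I_K$ with midpoints $x_l$. To *refine* one half using a set of pilot values, proceed as follows.

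1. Let $\hat f_l$ be the height of the pilot density histogram on $I_l$. Let $g$ interpolate the points $(x_l,\hat f_l)$ linearly, continued linearly to $0$ and $1$.
2. Put $\alpha_1=\alpha_K=K$ and $\alpha_l=1+K^2|\hat f_{l+1}-2\hat f_l+\hat f_{l-1}|$ for $1<l<K$. Put $N_j=\lceil m\sum_{|l-j|\le2}\alpha_l\rceil$.
3. Check that $a/2\le g\le2b$, $|g'|\le C_1$ and $\sum_l\alpha_l\le C_1K$. If a check fails, replace $g$ by $1$ and every $N_j$ by $m$.
4. If the success proportion in the first $m$ trials of unit $i$ lies in $I_j$, continue until the unit has $N_j$ trials. Draw $s_i'$ from the density proportional to $g\beta_i$.

First refine the second half using the pilot values of the first. Next, treat the resulting $s_i'$ as success probabilities and simulate binomial counts and pilot values from them. Use these simulated pilot values to refine the first half. Return all the $s_i'$.

### 4.3 Analysis

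**Theorem 5 (Le Cam distance for sequential designs).** *For each shape class of order $k$ and all $n,m\ge1$, we have $\delta_{\rm seq}\asymp\min\{1,\Psi_J(h)\}$ with $J=n^{1/(2k+1)}$. That is,*
$$\delta_{\rm seq}\asymp\min\Big\{1,\ \frac{n^{1/3}}{m^{1/4}},\ \frac n{\sqrt m}\Big\}\quad\text{on }\mathcal M\text{ and }\mathcal U_w,$$
$$\delta_{\rm seq}\asymp\min\Big\{1,\ \frac{n^{2/5}}{m^{3/4}},\ \frac nm\Big\}\quad\text{on }\mathcal C\text{ and }\mathcal L.$$
*The order is attained with at most two rounds of trials in the first case, and at most three in the second.*

**Proof.** Theorem 3 gives the upper bound $Cnh^k$. It remains to prove the upper bound $C(nh^{2k-1}/K)^{1/2}$, where $K=\lfloor n^{1/(2k+1)}\rfloor$. This is trivial if $m<K^{4k/(2k-1)}$. It follows from Theorem 3 if $n$ is bounded or $m>n^3$.

In the remaining range, Appendices A and B show that Algorithms 1 and 2 attain this bound with budget $Cm$. Dividing $m$ by a constant changes the bound by a constant factor. The lower bound is proved in Appendix C. ∎

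The answers to Q1 and Q2 follow.

**Corollary 6 (Minimal binomial size).** *For a shape class of order $k$, put*
$$m_{\rm stat}=n^{2/(2k-1)},\qquad m_{\rm seq}=n^{4k/(4k^2-1)}.$$
*As $n\to\infty$, $\delta_{\rm seq}\to0$ if and only if $m/m_{\rm seq}\to\infty$. If $m/m_{\rm seq}\to0$, then $\delta_{\rm seq}\to1$. The same holds for $\delta_{\rm stat}$ and $m_{\rm stat}$.*

The first claim is immediate from Theorems 3 and 5. The second is proved in Appendix D.

The thresholds do not change if the budget must be met surely. To see this, run the design with a budget $m'$ satisfying $m_{\rm seq}\ll m'\ll m$, and stop after $nm$ trials. By Markov's inequality, this stop occurs with probability at most $m'/m$.

The BMU model of Ye and Bickel also prescribes jumps at $c_l$ and $c_r$. Our upper bounds hold on every subclass of $\mathcal U_w$. Our lower bounds only perturb one density, bounded away from $0$ and $b$, inside a linear piece of nonzero slope. The results therefore hold with prescribed jumps whenever the subclass contains such a density, as in their linear valley example.

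**Theorem 7 (No gain without the constraint).** *On $\mathcal V_1$, $\mathcal V_2$ and $\mathcal U_0$, for all $n,m\ge1$,*
$$\delta_{\rm seq}\asymp\delta_{\rm stat}\asymp\min\{1,\Psi_1(h)\}.$$

The upper bound is in Theorem 3, and the lower bound is proved in Appendix C.

## 5 Discussion

For a monotone or U-shaped mixing density, about $n^{2/3}$ trials per unit preserve the $L_1$ rate. Preserving the whole experiment takes more than $n^2$ trials per unit with a common binomial size, and more than $n^{4/3}$ with optimal allocation. The obstruction already appears in testing two simple hypotheses. Below the threshold, every design fails to separate some pair of densities that the latent sample separates with high probability. Particular procedures can, of course, need fewer trials.

Several questions remain open. We have not found the limit of the distance when $m$ is a constant multiple of the threshold, or treated shape constraints of order above two. The results of order two require a Lipschitz density bounded away from zero. Finally, as in Ye and Bickel (2021), trials are assumed independent across units, which is only an approximation for GeneFishing.

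# Appendix

## A Proof of the upper bound in Theorem 5 for order one

Assume that $n$ is large and $m\ge K^4$. We show that Algorithm 1 has budget $Cm$ and $\delta^2\le Cnh/K$.

Let $\mu=|D\sqrt f|$, which has mass at most $2\sqrt b$, and let $\omega(u)=\mu([u-h,u+h])$. The definition of $\ell_j$ gives
$$n\ell_jv_j^2\ge2^j,\qquad m\ell_j^2\ge1/v_j,\qquad 16^j\ell_j/v_j\le2(2^{-j}+\sqrt{v_j}). \tag{A.1}$$
Taking $c_0\le1$, we also have $h\le\ell_j\le C/K$.

**Step 1: the marks.** Fix a level $j$. For a bin $B$, let $B^+$ be its closed $\ell_j$-neighborhood in $[0,1]$. By (3.2) and (A.1), on $B$ the density $q$ lies within $Ce^{-c/v_j}$ of the interval $[\inf_{B^+}f,\sup_{B^+}f]$. Choose $c_0$ so that this error is at most $v_j^2$ at every level.

A binomial proportion $\hat p$ with $n'$ trials and mean $p$ satisfies $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge y)\le2e^{-n'y^2}$ (Okamoto, 1958). So, with probability at least $1-2e^{-c2^j}$, the square root of the histogram on $B$ lies in
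$$\Big[\inf_{B^+}\sqrt f-2v_j,\ \sup_{B^+}\sqrt f+2v_j\Big].$$
In that case call $B$ *accurate*.

If an edge $t$ between two accurate bins is marked, then $\mu([t-2\ell_j,t+2\ell_j])\ge v_j$. At most $C/v_j$ edges have this property. The expected number of marks at level $j$ is therefore at most $C/v_j+C\ell_j^{-1}e^{-c2^j}$. The value $V_i$ has density at most $b$ and is independent of the marks used for unit $i$. By (A.1),
$$\mathbb EN_i\le m+1+Cm\sum_j16^j\big(\ell_j/v_j+e^{-c2^j}\big)\le Cm.$$
This proves the budget bound.

We next claim that
$$\omega(u)\ge44v_j\ \Longrightarrow\ \mathbb P(\text{no level-}j\text{ mark within }6\ell_j\text{ of }u)\le4e^{-c2^j}. \tag{A.2}$$
This is clear when $u$ is within $6\ell_j$ of $0$ or $1$. Otherwise, number the bins so that $u\in B_0$. For large $n$ we have $11\ell_j<w$, so $f$ is monotone on the closure of $B_{-5}\cup\dots\cup B_5$. The sets $B_{-4}^+$ and $B_4^+$ lie on opposite sides of $[u-h,u+h]$. If $B_{-4}$ and $B_4$ are accurate, their root heights differ by at least $\omega(u)-4v_j\ge40v_j$. One of the eight edges between them is then marked. This proves (A.2).

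**Step 2: reduction to one unit.** Put $\bar f_i=\int f\beta_i$. Since $\int\sqrt f\,\beta_i\le\bar f_i^{1/2}$, the squared Hellinger distance between $\beta_i$ and the true posterior $f\beta_i/\bar f_i$ is
$$\bar f_i^{-1}\int\big(\sqrt f-\bar f_i^{1/2}\big)^2\beta_i\le2\bar f_i^{-1}\operatorname{Var}_{\beta_i}\sqrt f.$$
Let $\mathbb E^{(i)}$ refer to the model in which $s_i$ is uniform and the other units have density $f$. By Lemma 1, the record in that model has density $1/\bar f_i$ with respect to $P_f$, and the posterior of $s_i$ is $\beta_i$.

Total variation is at most the Hellinger distance, and the squared Hellinger distance is subadditive over products. Comparing the laws of $(s_i')$ and $(s_i)$ given $R$, we obtain
$$\mathrm{TV}\big(\mathrm{Law}(s'),f^{\otimes n}\big)^2\le2\sum_i\mathbb E^{(i)}\operatorname{Var}_{\beta_i}\sqrt f\le2\sum_i\mathbb E^{(i)}\Big(\sqrt{f(s_i)}-\sqrt{f(\hat s_i)}\Big)^2. \tag{A.3}$$
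Here $\hat s_i$ is the success proportion in the $N_i$ further trials. The last inequality holds because $\hat s_i$ is a function of $R$.

**Step 3: the error for one unit.** Drop the index $i$ and write $\mathbb E$ for $\mathbb E^{(i)}$. The increment of $\sqrt f$ is at most the $\mu$-measure of the interval between $s$ and $\hat s$. By Hoeffding's inequality, each expectation on the right of (A.3) is at most
$$2\iint\mathbb E\exp\big\{-2N\max(|u-s|,|u'-s|)^2\big\}\,\mu(du)\,\mu(du').$$
By symmetry we may restrict to $\omega(u')\le\omega(u)$, at the cost of a factor 2. Since $N\ge m$, the exponential is at most $e^{-N(s-u)^2}e^{-m(u-u')^2/4}$.

In any interval of length $h$, the set $\{u':\omega(u')\le\omega(u)\}$ has $\mu$-measure at most $\omega(u)$. Integrating over $u'$ thus gives the bound
$$C\int\omega(u)\,\mathbb Ee^{-N(s-u)^2}\,\mu(du).$$
It now suffices to prove, for every $u$, that
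$$\omega(u)\,\mathbb Ee^{-N(s-u)^2}\le Ch/K. \tag{A.4}$$

If $\omega(u)<44v_1$, this follows from $N\ge m$. Otherwise, take the largest level $j$ with $44v_j\le\omega(u)$. Then $\omega(u)\le Cv_j$. This also holds at the top level, where $v_j>c_0/4$.

Put $y=|s-u|/h$ and $\xi=|V-s|/h$. By (3.2), $\mathbb E(\xi^2\mid s)\le C$. Condition on the marks, which are independent of $(s,V)$. If a level-$j$ mark lies within $6\ell_j$ of $u$, then
$$N(s-u)^2\ge y^2+\frac{16^jy^2}{(7+\xi+y)^2}.$$
Using $e^{-x}\le\min(1,1/x)$ and $(1+y)^2e^{-y^2}\le C$, we get
$$\mathbb E\big(e^{-N(s-u)^2}\mid s,\text{marks}\big)\le\min\{1,C16^{-j}y^{-2}\}.$$
The integral of this bound over $s$ is at most $Ch4^{-j}$. By (A.2), the event that there is no such mark contributes at most $Che^{-c2^j}\le Ch4^{-j}$. Since $v_j4^{-j}=1/K$, (A.4) follows. ∎

## B Proof of the upper bound in Theorem 5 for order two

Assume that $n$ is large and $K^{8/3}\le m\le n^3$. We show that Algorithm 2 has budget $Cm$ and $\delta^2\le Cnh^3/K$.

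Let $\mu=|D^2f|$, and let $\hat s_i$ now be the success proportion in the first $m$ trials. We write $\varepsilon_n$ for terms of order $e^{-cK^{2/3}}$. They are smaller than any fixed power of $1/n$.

**Step 1: the budget.** The checks ensure that $\sum_jN_j\le CmK$ for any pilot values. Each value of a first-round count has probability at most $b/(m+1)$, so $\mathbb P(\hat s_i\in I_j)\le2b/K$. The variances of the cell counts sum to at most $n$. The largest cell count therefore has expectation at most $2bn/K+\sqrt n\le Cn/K$. Multiplying the two bounds gives the budget $Cm$.

**Step 2: the pilot estimate.** Consider one refinement with at least $n/3$ pilot values that are i.i.d. from $q$ and independent of the units being refined. Put
$$\bar f_l=K\int_{I_l}f,\qquad e_l=K^2(\hat f_l-\bar f_l).$$
By (3.5),
$$\mathbb E\sum_le_l^2\le3K^6/n+K^6\|q-f\|_1^2\le CK. \tag{B.1}$$
Changing one pilot value changes $\sum_l|e_l|$ by at most $6K^3/n$. By (B.1) and the bounded differences inequality, the event $E=\{\sum_l|e_l|\le C_0K\}$ has probability at least $1-e^{-cK}$ for a suitable $C_0$.

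Let $B$ be the centered quadratic B-spline. It is nonnegative, it is at least $1/2$ on $[-1/2,1/2]$, and its integer translates sum to one. For $1<l<K$,
$$K^2(\bar f_{l+1}-2\bar f_l+\bar f_{l-1})=K\int B(K(u-x_l))\,D^2f(du). \tag{B.2}$$
On $E$, this gives $\sum_l\alpha_l\le CK$. On $E$ we also have $|g'|\le L+2C_0$ and $\|g-f\|_\infty\le C/K$. So all checks pass on $E$ if $C_1$ is large enough. We work on $E$ from now on.

By (3.1) and (B.2),
$$K\mu(I_l)\le C\Big(\alpha_l+\sum_{|l'-l|\le1}|e_{l'}|\Big).$$
For $l=1$ and $l=K$ this holds because $\alpha_l=K$. We also have $K|D^2g|(I_l)\le\alpha_l$ and, by Taylor expansion about the midpoint,
$$K^2|(f-g)(x_l)|\le K\mu(I_l)+|e_l|.$$
Let $I_j^+$ be the union of $I_j$ and its neighbors, and put
$$A_j=\sum_{|l-j|\le1}\alpha_l,\qquad W_j=A_j+\sum_{|l-j|\le2}|e_l|.$$
The bounds above control the variation of $(f-g)'$ on $I_j^+$ and the values of $f-g$ at two adjacent midpoints in it. It follows that $|(f-g)'|\le CW_j/K$ and $|f-g|\le CW_j/K^2$ on $I_j^+$.

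Set $r=(f-g)/g$. The functions $g$, $1/g$ and $g'$ are bounded, and $g$ has at most three knots in $I_j^+$. The product rule gives
$$\sup_{I_j^+}|r'|+|D^2r|(I_j^+)\le CW_j/K. \tag{B.3}$$
On all of $[0,1]$, both $\|r\|_\infty$ and the mass of $|D^2r|$ are at most $C$.

**Step 3: the law of an output.** Given the pilot values, the outputs are i.i.d. with some density $\tilde f$. Let $p(\rho\mid t)$ be the probability that a unit with $s=t$ produces the complete sequence of outcomes $\rho$. The transition density from $s$ to $s'$ is
$$P(t,t')=g(t')\sum_\rho\frac{p(\rho\mid t)\,p(\rho\mid t')}{\int g(u)p(\rho\mid u)\,du}.$$
Thus $g(t)P(t,t')$ is symmetric, which implies
$$\tilde f(t)-f(t)=g(t)\big\{\mathbb E[r(s')\mid s=t]-r(t)\big\}. \tag{B.4}$$

Fix $t\in I_j$. For each $l$, let $s^{(N_l)}$ be a posterior draw under $g$ from the first $N_l$ trials of the unit. We may take $s'=s^{(N_l)}$ on $\{\hat s\in I_l\}$. For $|l-j|\le1$ we have $N_l^{-1/2}\le h_j:=h/\sqrt{A_j}$. Since $m/K^2\ge K^{2/3}$, (3.4) and (B.3) give
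$$|\mathbb Er(s^{(N_j)})-r(t)|\le\frac{CW_jh_j^2}K+Ch_j\int_{I_j^+}e^{-cm(u-t)^2}|D^2r|(du)+\varepsilon_n.$$

It remains to account for the event $\{\hat s\notin I_j\}$. Its probability is at most $2e^{-2md(t)^2}$, where $d(t)$ is the distance from $t$ to the ends of $I_j$. The event $\{\hat s\notin I_j^+\}$ has probability $\varepsilon_n$. By (3.2) and (B.3), for $|l-j|\le1$ the variable $r(s^{(N_l)})-r(t)$ has $L_2$ norm at most $CW_jh_j/K+\varepsilon_n$. The Cauchy–Schwarz inequality gives
$$\mathbb E|r(s')-r(s^{(N_j)})|\le\frac{CW_jh_j}Ke^{-md(t)^2}+\varepsilon_n.$$

Square the last two displays and integrate over $I_j$. Each squared Gaussian factor integrates to at most $Ch$. Minkowski's inequality, (B.3) and (B.4) yield
$$\int_{I_j}(\tilde f-f)^2\le\frac{Ch^3}{K^2}\,\frac{W_j^2}{A_j}+\varepsilon_n.$$
Since $A_j\ge1$, we have $\sum_jW_j^2/A_j\le C\sum_l(\alpha_l+e_l^2)$. By (B.1), $\mathbb E[\mathbf 1_E\|\tilde f-f\|_2^2]\le Ch^3/K$. Pinsker's inequality, the bound $f\ge a$ and the bound on $\mathbb P(E^c)$ now give
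$$\mathbb E\,\mathrm{TV}(\tilde f^{\otimes n},f^{\otimes n})\le C(nh^3/K)^{1/2}=:\Delta. \tag{B.5}$$

**Step 4: the two halves.** Let $\mathcal D$ consist of the latent values, infinite trial sequences and pilot values of the first half. By (B.5), the joint law of $\mathcal D$ and the outputs of the second half is within $\Delta$ of an ideal law, under which these outputs are i.i.d. from $f$ and independent of $\mathcal D$.

The last refinement is a Markov kernel applied to this pair, so it does not increase the distance. Under the ideal law, the simulated pilot values are i.i.d. from $q$. Together with the outputs of the second half, they are independent of $\mathcal D$. A second application of (B.5) gives $\delta\le2\Delta$. ∎

## C Proof of the lower bounds in Theorems 3, 5 and 7

Throughout, $I$ is a fixed compact subinterval of $(0,1)$. The function $\varphi$ is nonzero, bounded and supported in $[0,1]$, with $\int\varphi=0$. All densities are bounded above and away from zero. Constants may depend on $I$, $\varphi$ and these bounds.

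### C.1 Three lemmas

The first lemma bounds what any design can learn about narrow perturbations.

**Lemma 8.** *Suppose that $f_1-f_0=\tau\sum_j\varphi((\cdot-\theta_j)/\eta)$ with $\tau>0$, where the intervals $A_j=[\theta_j,\theta_j+\eta]\subset I$ do not overlap. Put*
$$\Gamma=\tau\eta\sum_{i,j}\mathbb E_{f_0}\big[\mathbf 1_{A_j}(s_i)|S_i|\big].$$
*Then, for every design, $\mathrm{TV}(P_{f_0},P_{f_1})\le C\min\{\Gamma,\sqrt{\tau\Gamma}\}$.*

**Proof.** Expectations are under $f_0$. By Lemma 1, $dP_{f_1}/dP_{f_0}=\prod_i(1+Z_i)$, where
$$Z_i=\frac{\int(f_1-f_0)\beta_i}{\int f_0\beta_i}=\mathbb E\Big[\frac{f_1(s_i)}{f_0(s_i)}-1\ \Big|\ R\Big].$$
Thus $\mathbb EZ_i=0$, $|Z_i|\le C\tau$ and $1+Z_i\ge c$.

Because $\int\varphi=0$, the numerator of $Z_i$ is at most $C\tau\eta\sum_j\int_{A_j}|\beta_i'|$ in absolute value. On $I$ we have $|\beta_i'(s)|\le C\beta_i(s)|X_i-M_is|$. Hence
$$|Z_i|\le C\tau\eta\sum_j\mathbb E\big[\mathbf 1_{A_j}(s_i)|S_i|\ \big|\ R\big],\qquad\text{so}\qquad\sum_i\mathbb E|Z_i|\le C\Gamma.$$
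Since $\prod_i(1+Z_i)\ge1-\sum_i|Z_i|$, the total variation is at most $C\Gamma$.

Also, $-\log(1+Z_i)\le-Z_i+CZ_i^2$. The Kullback–Leibler divergence is therefore at most $C\sum_i\mathbb EZ_i^2\le C\tau\Gamma$. Pinsker's inequality gives the other bound. ∎

The next lemma shows that a design cannot concentrate its trials near perturbations whose positions are hidden. Divide $I$ into equal cells $I_1,\dots,I_J$. Let
$$\eta\le\min\{h,\ |I|/(2J)\},\qquad\tau=\eta^{k-1}/J.$$
Independently for each cell, draw $\theta_j$ uniformly from its left half and, independently of it, $\epsilon_j\sim\mathrm{Bernoulli}(1/2)$. Call the cell *active* if $\epsilon_j=1$. We consider densities
$$f_\sigma=f_*+\sum_j\epsilon_j\psi_{j,\theta_j,\sigma},\qquad\sigma\in\{0,1\}, \tag{C.1}$$
all belonging to the class, where
$$\int\psi_{j,\theta,\sigma}=0,\qquad\psi_{j,\theta,1}-\psi_{j,\theta,0}=\tau\varphi((\cdot-\theta)/\eta).$$

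**Lemma 9.** *Consider a design with budget $m$. Suppose that it is static, or that*
$$n\|\psi_{j,\theta,0}\|_2^2\le C\quad\text{for all }j,\theta. \tag{C.2}$$
*Then $\mathbb E_{\epsilon,\theta}\,\mathrm{TV}(P_{f_0},P_{f_1})\le C(\eta/h)^{1/2}\,\Psi_J(\eta)$.*

**Proof.** Let $\mathbb E$ average over $(\epsilon,\theta)$ and over data generated from $f_0$. We claim that
$$\sum_{i,j}\mathbb E\big[\epsilon_j\mathbf 1_{A_j}(s_i)|S_i|\big]\le CnJ\eta\sqrt m. \tag{C.3}$$
For a static design, this follows from $\mathbb E(|S_i|\mid s_i,\epsilon,\theta)\le\sqrt{M_i}$ and $\sum_i\sqrt{M_i}\le n\sqrt m$.

Now assume (C.2). The law of the record given the latent sample does not depend on the density. Switching $\epsilon_j$ from $0$ to $1$ therefore multiplies the law of the data by
$$\Lambda_j=\prod_{l=1}^n\Big(1+\frac{\psi_{j,\theta_j,0}(s_l)}{f_0(s_l)}\Big),$$
where $f_0$ is the density with $\epsilon_j=0$. By the Cauchy–Schwarz inequality,
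$$\mathbb E\big[\epsilon_j\mathbf 1_{A_j}(s_i)|S_i|\big]\le\Big(\mathbb E\big[(1-\epsilon_j)\mathbf 1_{A_j}(s_i)\Lambda_j^2\big]\ \mathbb E\big[(1-\epsilon_j)\mathbf 1_{A_j}(s_i)S_i^2\big]\Big)^{1/2}.$$
Given $(\epsilon,\theta)$ the $s_l$ are independent. By (C.2), the first expectation on the right is at most $C\eta(1+C/n)^{n-1}\le C\eta$.

Given $\epsilon_j=0$, the position $\theta_j$ is independent of the latent sample and the record. The second expectation is thus at most $CJ\eta\,\mathbb E[\mathbf 1_{I_j}(s_i)S_i^2]$.

Sum over the $nJ$ pairs $(i,j)$ and apply the Cauchy–Schwarz inequality again. By Lemma 1, the sum is at most
$$C\eta\sqrt J\,\sqrt{nJ}\,\Big(\sum_i\mathbb ES_i^2\Big)^{1/2}\le CnJ\eta\sqrt m.$$
This proves (C.3). It follows that $\mathbb E\Gamma\le C(\eta/h)\,n\eta^k$. Lemma 8 and Jensen's inequality complete the proof. ∎

The third lemma shows that the latent sample does see the perturbations.

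**Lemma 10.** *If at least $J/2$ cells are active, then $\mathrm{TV}(f_0^{\otimes n},f_1^{\otimes n})\ge c\min\{1,\Psi_J(\eta)\}$.*

**Proof.** The number of observations in $\{f_1>f_0\}$ is Binomial$(n,p)$ under $f_0$ and Binomial$(n,p+d)$ under $f_1$. Here $p\le CJ\eta$ and $d\ge c\eta^k$. Put
$$\lambda=\tfrac14\min\{1,(np)^{-1/2},(nd)^{-1}\},\qquad z=e^{\mathrm i\lambda}-1,\qquad\zeta=\frac{dz}{1+pz}.$$
The two characteristic functions at $\lambda$ differ by $(1+pz)^n\{(1+\zeta)^n-1\}$. We have
$$|1+pz|^{2n}=(1-p(1-p)|z|^2)^n\ge1-np\lambda^2\ge15/16.$$
Also $n|\zeta|\le1/3$, so $|(1+\zeta)^n-1|\ge\frac34n|\zeta|\ge c\,nd\lambda$. The total variation is at least half the difference of the characteristic functions. It is therefore at least $c\min\{nd,\ d\sqrt{n/p},\ 1\}$. ∎

### C.2 The densities

**Shape classes.** Choose $f_*$ in the class, bounded away from zero, with strict slack in the bounds involving $a$, $b$ and $L$, and with $\pm f_*^{(k)}\ge c$ on an interval $I$. One may take $1$ plus a small multiple of the centered version of one of the following functions:

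- $-s$ for $\mathcal M$;
- the distance from $s$ to $[\frac{1-w}2,\frac{1+w}2]$ for $\mathcal U_w$;
- $s^2$ for $\mathcal C$;
- $-s^2$ for $\mathcal L$, since positive concave functions are log-concave.

Let $\Pi$ be the Legendre polynomial of degree $k+1$ on $[0,1]$, normalized so that $|\Pi|\le1$. For $\sigma\in[0,1]$, define the probability density
$$\nu_{\theta,\sigma}(s)=\eta^{-1}\{1+\sigma\Pi((s-\theta)/\eta)\}\,\mathbf 1_{[\theta,\theta+\eta]}(s).$$
Its moments up to order $k$ do not depend on $\sigma$. Let $Q_{j,\theta}$ be its orthogonal projection onto the polynomials of degree at most $k$ on $I_j$, extended by zero. Then $|Q_{j,\theta}|\le CJ$. Let $\psi_{j,\theta,\sigma}$ be the $k$-fold primitive, starting from $0$, of
$$\pm\frac\gamma J\,(\nu_{\theta,\sigma}-Q_{j,\theta}),$$
with the same sign as $f_*^{(k)}$.

The moments of this function vanish up to order $k$. Hence $\psi=\psi_{j,\theta,\sigma}$ is supported in $I_j$ and has integral zero. Moreover,
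$$|\psi|\le C\gamma J^{-k},\qquad|\psi^{(k-1)}|\le C\gamma/J,\qquad\pm\psi^{(k)}\ge-C\gamma.$$
For a small constant $\gamma$, all densities (C.1) therefore belong to the class. Let $\varphi$ be the $k$-fold primitive of $\pm\gamma\Pi\mathbf 1_{[0,1]}$. Then
$$\psi_{j,\theta,\sigma}-\psi_{j,\theta,0}=\sigma\tau\varphi((\cdot-\theta)/\eta). \tag{C.4}$$
For static designs take $J=1$. For sequential designs take $J=\lceil n^{1/(2k+1)}\rceil$. In the second case $\|\psi\|_2^2\le CJ^{-2k-1}$, so (C.2) holds.

**The other classes.** Take $J=1$, $f_*=1$ and $I=[1/4,3/4]$.

For $\mathcal V_k$, let $\psi_{1,\theta,\sigma}=\sigma\eta^{k-1}\varphi((\cdot-\theta)/\eta)$ with $\varphi$ small and smooth. These densities lie in $\mathcal V_k$, and (C.2) is trivial.

For $\mathcal U_0$, take $\gamma$ small and let
$$\psi_{1,\theta,\sigma}=\gamma\big(\eta/2-\mathbf 1_{[\theta+\sigma\eta/2,\ \theta+(\sigma+1)\eta/2)}\big),\qquad\sigma\in\{0,1\}.$$
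These densities are U-shaped, with a narrow dip as the flat part. Condition (C.2) holds when $\eta\le1/n$.

### C.3 Conclusion

Let $\eta_1=(J/n)^{1/(2k-1)}$, so that $\Psi_J(\eta_1)=1$. For $0<\kappa\le1$, take
$$\eta=\min\{\kappa h,\ \eta_1,\ |I|/(2J)\}.$$
For $\mathcal U_0$ this gives $\eta\le1/n$, as required.

A Markov kernel cannot increase total variation. By the triangle inequality, every design and every pair in the class satisfy
$$2\delta\ge\mathrm{TV}(f_0^{\otimes n},f_1^{\otimes n})-\mathrm{TV}(P_{f_0},P_{f_1}).$$
At least $J/2$ cells are active with probability at least $1/2$. Averaging over $(\epsilon,\theta)$ and applying Lemmas 9 and 10 gives
$$2\delta\ge(c-C\sqrt\kappa)\,\Psi_J(\eta).$$
Fix $\kappa$ small enough that the first factor is positive. We have $\Psi_J(\kappa h)\ge\kappa^k\Psi_J(h)$. Since $J\le2n^{1/(2k+1)}$, we also have $\Psi_J(|I|/(2J))\ge c$. Therefore $\delta\ge c\min\{1,\Psi_J(h)\}$. With the values of $J$ chosen in Section C.2, this proves all three lower bounds. ∎

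## D Proof of Corollary 6

It remains to show that the distance tends to one below the threshold. Use the shape-class construction of Section C.2, with the value of $J$ for the type of design considered. The threshold is of order $\eta_1^{-2}$, so the hypothesis says that $\eta_1/h\to0$.

Fix an integer $G\ge2$ and a number $\lambda\ge1$. Take $\eta=\lambda\eta_1$ and $\sigma\in\{0,1/G,\dots,(G-1)/G\}$. This $\eta$ is admissible for large $n$, because $J\eta_1\to0$. Also $\Psi_J(\eta)\le\lambda^{k-1/2}$.

By (C.4) and Lemma 9,
$$\mathbb E_{\epsilon,\theta}\sum_\sigma\mathrm{TV}(P_{f_\sigma},P_{f_0})\to0$$
uniformly over designs. For each design we can thus fix $(\epsilon,\theta)$ with at least $J/2$ active cells for which this sum is $o(1)$. Any rule based on the record then identifies a uniformly chosen $\sigma$ with probability at most $1/G+o(1)$.

On the other hand, the squared Hellinger distance between distinct $f_\sigma$ is at least $c_G\tau^2J\eta\ge c_G\lambda/n$, where $c_G>0$ depends on $G$. Maximum likelihood from the latent sample therefore errs with probability at most $Ge^{-c_G\lambda/2}$. Hence
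$$\liminf\delta\ge1-1/G-Ge^{-c_G\lambda/2}.$$
Let $\lambda\to\infty$ and then $G\to\infty$. ∎

## E Proof of Proposition 4

For the upper bound, apply to the $V_i$ the projection estimator onto piecewise polynomials of degree less than $k$ on $K=\lceil n^{1/(2k+1)}\rceil$ equal cells. Its stochastic $L_1$ error is at most $C\sqrt{K/n}$. The projection is bounded on $L_1$, and it approximates $f$ to within $CK^{-k}$ because $|D^kf|$ has bounded mass. The bound follows from (3.5).

For the lower bound, take $f_*$ and the cells $I_1,\dots,I_J$ from the shape-class construction. Let $\theta_j$ be the left end of $I_j$, let $\eta=|I|/J$, and let $\varphi$ be small and smooth, with support in $[0,1]$ and integral zero. The densities
$$f_\omega=f_*+J^{-k}\sum_j\omega_j\varphi((\cdot-\theta_j)/\eta),\qquad\omega\in\{0,1\}^J,$$
belong to the shape class. Each of $\mathcal U_0$, $\mathcal V_1$ and $\mathcal V_2$ also contains such a family, if $f_*-1$ and $\varphi$ are scaled down enough.

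Let $\omega^j$ be $\omega$ with coordinate $j$ changed. By Lemmas 8 and 1, for every $\omega$,
$$\frac1J\sum_j\mathrm{TV}(P_{f_\omega},P_{f_{\omega^j}})^2\le CJ^{-2k-2}\sum_i\mathbb E_{f_\omega}|S_i|\le CJ^{-2k-2}\,n\sqrt m.$$
This is at most $1/4$ for $J=\lceil C'(n\sqrt m)^{1/(2k+2)}\rceil$ with $C'$ large.

Neighboring densities differ on one cell, by $cJ^{-k-1}$ in $L_1$. Assouad's reduction to one test per cell (Tsybakov, 2009, Section 2.7) bounds the average $L_1$ risk of any estimator from below by
$$cJ^{-k-1}\,2^{-J}\sum_{\omega,j}\big\{1-\mathrm{TV}(P_{f_\omega},P_{f_{\omega^j}})\big\}\ge cJ^{-k}.$$
This is the stated lower bound. ∎
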